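# Existence of Cursed Sequential Equilibrium with Infinitely Many Types and Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends Fong, Lin and Palfrey's existence theorem for cursed sequential equilibrium (CSE) from finite games to multi-stage games with observed actions, general type spaces and a possibly infinite horizon. Action sets are finite. Types matter through compact-valued characteristics, payoffs are continuous, and the prior has a continuous positive density. Beliefs range over opponents' characteristics and plans, which gives the original definition in finite games. An exact CSE exists for every degree of cursedness $\chi$ if continuously distributed types carry a payoff-irrelevant uniform signal. No signal is needed with independent private values and a finite horizon, or with two players and independent types. For $0<\chi<1$, however, existence can fail with two players, two stages and binary actions, even though mixing is allowed. For these $\chi$ we characterize the type spaces on which every game in our class has a CSE: either at most one player has private information, or the atomless part of every type space is saturated.

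## 1 Introduction

In the cursed equilibrium of Eyster and Rabin (2005), people underestimate how much the actions of others reveal about their information. Fong, Lin and Palfrey (2023), henceforth FLP, carry this idea to dynamic games. In their $\chi$-cursed sequential equilibrium ($\chi$-CSE), a player attaches weight $\chi$ at each stage to the hypothesis that all opposing types behave alike. Their Proposition 1 shows that every finite multi-stage game with observed actions has a $\chi$-CSE.

Finiteness is a real restriction. Auction models usually have a continuum of signals, and bargaining models often have no last round. FLP list continuous types and an infinite horizon among the extensions they leave open. This paper treats both, keeping action sets finite and assuming continuous payoffs and a continuous positive prior density on compact sets of characteristics.

Section 2 presents the framework. Every type must optimize exactly at every history. Beliefs are countably additive distributions over the opponents' characteristics and plans, and must be limits of beliefs generated by totally mixed strategies. In finite games this is FLP's definition.

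Section 3 contains the existence results. Proposition 1 gives a $\chi$-CSE whenever each player either has spare randomness in his type or, with a finite horizon, affects the others through finitely many statistics. It contains FLP's theorem, and it covers finite-horizon games with independent private values. Proposition 2 dispenses with these conditions in several cases, including two-player games with independent types. For $0<\chi<1$, Proposition 3 determines exactly which type spaces guarantee existence in all games, and which guarantee it in all finite-horizon games.

The reason some condition is needed is that Kuhn's (1953) theorem fails for partially cursed observers. Approximate equilibria may oscillate rapidly across types, so that in the limit a player's choices at different stages are correlated through a hidden variable. For Bayesian observers, this variable can be averaged out into a behavioral strategy. Two partially cursed observers generally disagree about the hidden variable, and no single average serves both.

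Section 4 applies the results to auctions and bargaining, and constructs a two-stage inspection game with no $\chi$-CSE. Every non-terminal history of that game has positive probability, so the failure has nothing to do with off-path beliefs.

For Bayesian players, Myerson and Reny (2020) develop approximate sequential rationality in infinite games. Fabbri and Moroni (2024) and Greinecker, Meier and Podczeck (2026) prove existence of sequential equilibrium, under their own definitions, for much more general information structures than ours. We therefore claim no novelty at $\chi=0$. The last of these papers uses the multilinearity of payoffs in strategic measures, which partial cursedness destroys. Cohen and Li (2022) prove existence in finite games for a different concept, sequential cursed equilibrium. We know of no earlier general existence theorem for CSE with a continuum of types.

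Our methods have several sources. We truncate the horizon as in Fudenberg and Levine (1983), take limits of distributional strategies as in Milgrom and Weber (1985), and purify as in Dvoretzky, Wald and Wolfowitz (1951). Spare randomness is a form of He and Sun's (2013) nowhere equivalence. Keisler and Sun (2009) and Khan and Zhang (2014) show that saturation is necessary for *pure* equilibria in static games; here it is needed although players may randomize. The counterexample enforces equations through indifference, as in Daskalakis, Goldberg and Papadimitriou (2009). Its obstruction is ergodic, as in Simon (2003) and Hellman (2014), but unlike theirs our prior has a density. The unsolvable equation was suggested by Alspach's (1981) map without fixed points and Arıkan's (2009) polarization recursion.

## 2 The Model

### 2.1 Multi-Stage Games with Observed Actions

There are finitely many players $i\in N$ and $T\le\infty$ stages. After a finite public history $h$, of length $|h|$, each player chooses from a finite nonempty set $A_i(h)$ that does not depend on his type. The profile $a$ is then revealed and the history becomes $ha$. If $T<\infty$, we give each player a single action after stage $T$. The set $\Omega$ of infinite plays is compact in the product topology.

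Player $i$'s *type space* is an arbitrary probability space $(\Theta_i,\mathcal T_i,\lambda_i)$. Throughout, a *game* satisfies three assumptions.

1. Each type has a *characteristic* $x_i=\tau_i(\theta_i)$ in a compact metric space $X_i$. The map $\tau_i$ is measurable and its law has full support.
2. The prior has density $f(\tau(\theta))$ with respect to $\otimes_i\lambda_i$, where $f$ is continuous and strictly positive on $X=\prod_iX_i$.
3. The payoffs $u_i:\Omega\times X\to\mathbb R$ are continuous.

FLP's finite games are included by taking $\tau_i$ to be the identity. Let $\eta_t$ be the largest value of $|u_i(\omega,x)-u_i(\omega',x)|$ over all $i$, $x$, and plays that agree for $t$ stages. By compactness, $\eta_t\to0$.

### 2.2 Cursed Sequential Equilibrium

A *plan* is an element $\pi_i$ of the compact metrizable space $\Pi_i=\prod_h\Delta(A_i(h))$. A behavioral strategy is a measurable map $\sigma_i:\Theta_i\to\Pi_i$. It is *totally mixed* if every type gives every action positive probability.

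A *belief* $\mu_i(\cdot|h,x_i)$ is a Borel probability measure over the profiles $y=(x_j,\pi_j)_{j\ne i}$. Write $\pi_{-i}(a_{-i}|h)=\prod_{j\neq i}\pi_j(a_j|h)$. Following FLP, the average and the perceived behavior of the opponents are

$$\bar\sigma_{-i}(a_{-i}|h,x_i)=\int\pi_{-i}(a_{-i}|h)\,\mu_i(dy|h,x_i),$$

$$\sigma^\chi_{-i}(a_{-i}|h,y,x_i)=\chi\,\bar\sigma_{-i}(a_{-i}|h,x_i)+(1-\chi)\,\pi_{-i}(a_{-i}|h).$$

**Definition 1.** An assessment $(\mu,\sigma)$ satisfies *$\chi$-cursed Bayes' rule* if the initial belief of $x_i$ is the law of $(\tau_j,\sigma_j)_{j\ne i}$ under the probability proportional to $f(x_i,\tau_{-i})\,d\lambda_{-i}$, and

$$\bar\sigma_{-i}(a_{-i}|h,x_i)\,\mu_i(dy|ha,x_i)=\sigma^\chi_{-i}(a_{-i}|h,y,x_i)\,\mu_i(dy|h,x_i).\tag{1}$$

Both sides of (1) vanish when $\bar\sigma_{-i}=0$. For totally mixed $\sigma$, the rule determines all beliefs.

**Definition 2.** An assessment is *$\chi$-consistent* if there are totally mixed profiles $\sigma^k$, with beliefs $\mu^k$ given by Definition 1, such that $\sigma_i^k(\theta_i)\to\sigma_i(\theta_i)$ for every $i,\theta_i$ and $\mu^k_i(\cdot|h,x_i)\to\mu_i(\cdot|h,x_i)$ weakly for every $i,h,x_i$.

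Since $\pi_{-i}(a_{-i}|h)$ is continuous in $y$, a $\chi$-consistent assessment satisfies Definition 1.

Let $U_i(\pi_i|h,x_i)$ be the expectation of $u_i$ when $y$ is drawn from $\mu_i(\cdot|h,x_i)$ and play proceeds from $h$ according to $\pi_i$ and $\sigma^\chi_{-i}(\cdot|\cdot,y,x_i)$. The *regret* of $\pi_i$ at $h$ is $\sup_{\pi}U_i(\pi|h,x_i)-U_i(\pi_i|h,x_i)$, which never exceeds $\eta_{|h|}$. A plan is *optimal for $x_i$* if its regret is zero at every history.

**Definition 3.** A $\chi$-consistent assessment is a *$\chi$-CSE* if

1. $\sigma_i(\theta_i)$ is optimal for $\tau_i(\theta_i)$, for every $i$ and $\theta_i$; and
2. every belief is concentrated on profiles in which each $\pi_j$ is optimal for $x_j$.

With finitely many types and $\tau_i$ the identity, consistent beliefs are concentrated on the graph of $\sigma$. The plan coordinate and condition 2 are then redundant, and we recover FLP's concept. In general they matter only after an action of perceived probability zero. A limit belief may then concentrate on a single characteristic, and it has to record how the nearby types were behaving. Condition 2 requires that behavior to be optimal.

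**Lemma 1.** *Under $\chi$-cursed Bayes' rule,*

$$U_i(\pi_i|h,x_i)=\sum_a\pi_i(a_i|h)\,\bar\sigma_{-i}(a_{-i}|h,x_i)\,U_i(\pi_i|ha,x_i).\tag{2}$$

*The plans optimal for $x_i$ form a product $\prod_h\Delta(A_i^*(h,x_i))$, where each $A_i^*(h,x_i)\subseteq A_i(h)$ is nonempty.*

*Proof.* See Appendix A. ∎

## 3 Existence of $\chi$-CSE

For each $h$, fix a play $\omega(h)$ through $h$ and put

$$v_i(h,x_i)=\int u_i(\omega(h),x)\,\mu_i(dy|h,x_i).$$

We call the numbers $\bar\sigma_{-i}(a_{-i}|h,x_i)$ and $v_i(h,x_i)$ the *forecasts*. The first step is a stability bound that does not depend on how small the trembles are.

**Lemma 2.** *Suppose two probability measures have a density ratio in $[e^{-\delta},e^{\delta}]$, and both are updated $t$ times by (1) with the same strictly positive action probabilities. Then the posterior ratio lies in $[e^{-2^t\delta},e^{2^t\delta}]$. Consequently, at each history, beliefs (in total variation) and forecasts are equicontinuous in $x_i$ over all totally mixed profiles.*

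*Proof.* See Appendix A. ∎

Let $D_i$ be the set of *diffuse* types, those whose characteristic is not an atom of the law of $\tau_i$. Given a profile $s$, let $\operatorname{tr}_k(s)$ be the profile that at each history follows $s$ with probability $1-1/k$ and otherwise chooses uniformly. Approximate equilibria exist in every game.

**Lemma 3.** *For every $\chi\in[0,1]$ and $k\geq1$ there is a profile $s^k$ such that each $s_i^k$ is a Borel function of $\tau_i$ and is pure on $D_i$. Under the beliefs generated by $\operatorname{tr}_k(s^k)$, every type's plan $s_i^k(\theta_i)$ has regret at most $2\eta_k+1/k$ at every history.*

*Proof.* See Appendix A. ∎

Exact equilibrium requires more. Let $\mathcal G_j\subset C(X_j)$ consist of the constant $1$ and all the functions

$$f(\cdot,x_{-j})\quad\text{and}\quad f(\cdot,x_{-j})\,u_i(\omega,\cdot,x_{-j}),\qquad i\ne j,\ \omega\in\Omega,\ x_{-j}\in X_{-j}.$$

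This set is compact, being a finite union of continuous images of compact sets.

**Definition 4.** Player $j$ has *spare randomness* if $\lambda_j(D_j)=0$, or if there is a random variable that is uniform on $[0,1]$ and independent of $\tau_j$ under $\lambda_j(\cdot|D_j)$. He has *finite rank* if $T<\infty$ and $\mathcal G_j$ spans a finite-dimensional space.

**Proposition 1.** *If each player has spare randomness or finite rank, then a $\chi$-CSE exists for every $\chi\in[0,1]$.*

*Proof.* The full argument is in Appendix A. We take a limit of the forecasts and of the joint laws of characteristics and plans in Lemma 3, and use Definition 4 to represent it by a profile $\sigma$. The $s^k$ need not converge to $\sigma$, so consistency needs a separate construction. We keep $s^k$ on the non-diffuse types and on the few diffuse types whose plans disappear in the limit, and use $\sigma$ elsewhere. By Lemma 2, this leaves the limiting forecasts unchanged, on and off the path. ∎

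**Corollary 1.** *A $\chi$-CSE exists for every $\chi\in[0,1]$ in each of the following classes of games:*

1. *games with countably many types and any horizon;*
2. *games of any horizon in which each type includes an independent, payoff-irrelevant uniform signal;*
3. *finite-horizon games with independent private values.*

*Proof.* The first two classes have spare randomness. In the third we may take $f\equiv1$, and then $\mathcal G_j$ consists of constants. ∎

The signal in part 2 belongs to the type, so opponents are cursed about it. This distinguishes it from ordinary mixing. In some cases it can nevertheless be removed.

**Proposition 2.** *For any horizon, a $\chi$-CSE exists if (i) there are two players with independent types, or (ii) at most one player has a nonconstant characteristic, or (iii) $\chi\in\{0,1\}$.*

*Proof.* See Appendix A. ∎

We now ask which type spaces guarantee existence. A type space is *nontrivial* if some event has probability in $(0,1)$. It is *essentially infinite* if it can be partitioned into infinitely many events of positive probability; otherwise it is a finite union of atoms. A *Lebesgue part* is an event of positive probability on which the measure is atomless and the $\sigma$-algebra is countably generated up to null sets.

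We use two known facts. A Lebesgue part carries a uniform random variable that generates its $\sigma$-algebra up to null sets (Carathéodory's isomorphism theorem). An atomless probability space with no Lebesgue part is *saturated*: given a law on a product of two Polish spaces and a random element with its first marginal, there is a second random element such that the pair has that law (Hoover and Keisler, 1984; Keisler and Sun, 2009).

**Proposition 3.** *Fix $\chi\in(0,1)$ and the players' type spaces.*

1. *Every game on these spaces has a $\chi$-CSE if and only if none of them has a Lebesgue part or at most one is nontrivial.*
2. *Every finite-horizon game on these spaces has a $\chi$-CSE if and only if none of them has a Lebesgue part or at most one is essentially infinite.*

*Proof.* Suppose $\Theta_j$ has no Lebesgue part and $\lambda_j(D_j)>0$. Under $\lambda_j(\cdot|D_j)$ the law of $\tau_j$ is atomless, so this measure is atomless and hence saturated. Thus $j$ has spare randomness, and Proposition 1 applies when no space has a Lebesgue part.

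If at most one space is nontrivial, all other $X_j$ are singletons and Proposition 2 applies. If at most one is essentially infinite, all other $X_j$ are finite. Those players have spare randomness, and the remaining player has finite rank when $T<\infty$.

Conversely, suppose the stated condition fails. Then one player has a Lebesgue part, and a different player has a nontrivial (in part 2, essentially infinite) type space. Give everyone else a constant characteristic and a single action, and apply Proposition 4 below. ∎

For Polish type spaces with their Borel $\sigma$-algebras, having no Lebesgue part means that the distribution is concentrated on a countable set.

## 4 Applications

### 4.1 Ascending Auctions

Consider any number of bidders with signals supported on compact intervals. The price rises through a finite grid and exits are public. Suppose the values are polynomials in the signals, as when the common value is their sum, and that $f$ is a positive polynomial. Each $\mathcal G_j$ then consists of polynomials of bounded degree. By Proposition 1, a $\chi$-CSE exists for every $\chi$. No symmetry or affiliation is needed.

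### 4.2 Bargaining without a Deadline

A buyer and a seller with independent, compactly supported signals alternate offers from a finite price grid and discount the future. Each valuation may depend continuously on both signals. By Proposition 2, a $\chi$-CSE exists for every $\chi$. The same holds for discounted reputation games with finite observed actions, continuous payoffs and one informed player whose types form a compact metric space.

### 4.3 An Inspection Game

Player 1 chooses In or Out, and after In chooses Up or Down. Player 2, the inspector, bets on the sign of a statistic of player 1's behavior, and the bet determines a fine on player 1. The fines work against any nonzero statistic, so in equilibrium all the statistics vanish.

Let $p$ and $q$ be the type-dependent probabilities of In and Up. A Bayesian inspector weights the types at (In, Up) by $pq$. A partially cursed inspector weights them by $(c+p)(d+q)$, where $c$ and $d$ depend on his prior. Two inspectors with different values of $c$ can jointly impose a nonlinear equation on $p$, and we choose one with no measurable solution.

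**Proposition 4.** *Let $\chi\in(0,1)$, and suppose player 1's type space has a Lebesgue part.*

1. *If player 2's type space is essentially infinite, there is a two-player, two-stage game with at most two actions per move and no $\chi$-CSE.*
2. *If player 2's type space is nontrivial, there is a two-player, infinite-horizon game with at most three actions per move and no $\chi$-CSE.*
3. *In part 1, types can be made independent by adding a third player with two equally likely types.*

*Proof.* See Appendix B. ∎

The proof uses only beliefs determined by (1). No other convention about off-path beliefs would restore existence.

## 5 Concluding Remarks

We have extended the existence of CSE beyond finite games and found where the extension stops. Table 1 summarizes the results.

**Table 1: Existence with a continuum of types, $0<\chi<1$**

| Class of games | Finite horizon | Any horizon |
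|---|---|---|
| Spare randomness for all players | Always | Always |
| One informed player | Always | Always |
| Two players, independent types | Always | Always |
| Independent private values, three or more players | Always | Not settled |
| All but one type space finite | Always | Can fail |
| Two players, correlated types | Can fail | Can fail |
| Three players, independent types | Can fail | Can fail |

Some limits remain. Proposition 3 concerns all games on given type spaces, and does not decide whether a particular game has an equilibrium. We have not treated private monitoring or discontinuous payoffs. Finally, finite action sets cannot simply be replaced by compact ones. Cursedness has no effect under complete information, where continuous games can lack subgame-perfect equilibria (Harris, Reny and Robson, 1995).

## References

Alspach, D. (1981). A fixed point free nonexpansive map. *Proceedings of the AMS* 82.

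Arıkan, E. (2009). Channel polarization. *IEEE Transactions on Information Theory* 55.

Cohen, S. and S. Li (2022). Sequential cursed equilibrium. arXiv:2212.06025.

Daskalakis, C., P. Goldberg and C. Papadimitriou (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39.

Dvoretzky, A., A. Wald and J. Wolfowitz (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics* 1.

Eyster, E. and M. Rabin (2005). Cursed equilibrium. *Econometrica* 73.

Fabbri, F. and S. Moroni (2024). Working paper, as described in Greinecker, Meier and Podczeck (2026).

Fong, M.-J., P.-H. Lin and T. Palfrey (2023). Cursed sequential equilibrium. arXiv:2301.11971, version of April 11, whose numbering we use. Revised version in *American Economic Review* (2025), 2616–2658.

Fudenberg, D. and D. Levine (1983). Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory* 31.

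Greinecker, M., M. Meier and K. Podczeck (2026). Sequential equilibria in a class of infinite extensive form games. arXiv:2604.25784.

Harris, C., P. Reny and A. Robson (1995). The existence of subgame-perfect equilibrium in continuous games with almost perfect information. *Econometrica* 63.

He, W. and Y. Sun (2013). The necessity of nowhere equivalence. arXiv:1307.7168.

Hellman, Z. (2014). A game with no Bayesian approximate equilibria. *Journal of Economic Theory* 153.

Hoover, D. and H. J. Keisler (1984). Adapted probability distributions. *Transactions of the AMS* 286.

Keisler, H. J. and Y. Sun (2009). Why saturated probability spaces are necessary. *Advances in Mathematics* 221.

Khan, M. A. and Y. Zhang (2014). On the existence of pure-strategy equilibria in games with private information: a complete characterization. *Journal of Mathematical Economics* 50.

Kuhn, H. (1953). Extensive games and the problem of information. *Contributions to the Theory of Games* II.

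Milgrom, P. and R. Weber (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10.

Myerson, R. and P. Reny (2020). Perfect conditional ε-equilibria of multi-stage games with infinite sets of signals and actions. *Econometrica* 88.

Simon, R. (2003). Games of incomplete information, ergodic theory, and the measurability of equilibria. *Israel Journal of Mathematics* 138.

## Appendix A: Omitted Proofs of Sections 2 and 3

### Proof of Lemma 1

Conditioning on the action profile at $h$ and applying (1) gives (2). Suppress $x_i$, and put

$$V(h)=\sup_\pi U_i(\pi|h),\qquad Q(a_i|h)=\sum_{a_{-i}}\bar\sigma_{-i}(a_{-i}|h)V(ha).$$

The payoff $U_i(\pi|ha)$ depends on $\pi$ only from $ha$ onward, and these continuations can be chosen separately for different $a$. Hence $V(h)=\max_{a_i}Q(a_i|h)$. Let $A_i^*(h)$ be the set of maximizers. By (2),

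$$V(h)-U_i(\pi|h)=\Big[V(h)-\sum_{a_i}\pi(a_i|h)Q(a_i|h)\Big]+\sum_a\pi(a_i|h)\bar\sigma_{-i}(a_{-i}|h)\big[V(ha)-U_i(\pi|ha)\big].$$

All brackets are nonnegative. If $\pi$ is optimal, the first bracket vanishes, so $\pi(\cdot|h)$ is supported on $A_i^*(h)$. Conversely, if the first bracket vanishes at every history, iteration bounds the regret at $h$ by $\eta_t$ for every $t\ge|h|$. The regret is therefore zero. ∎

We record a consequence of (2). Define the truncated payoff $u_{i,t}(\omega,x)=u_i(\omega(h),x)$, where $h$ consists of the first $t$ stages of $\omega$. Let $U_{i,t}$ be the corresponding perceived payoff.

**(A)** *We have $|U_i-U_{i,t}|\le\eta_t$. For $|h|\le t$, $U_{i,t}(\pi|h,x_i)$ is a fixed polynomial in finitely many coordinates of $\pi$ and finitely many forecasts at $x_i$.*

The second statement follows by iterating (2) down to length $t$, where $U_{i,t}=v_i$. In particular, the forecasts determine $U_i$.

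### Proof of Lemma 2

One update multiplies a measure by $\chi+(1-\chi)L/\bar L$, where $L$ is the probability of the observed action profile and $\bar L$ is its mean. If the ratio of two measures is within $e^{\pm\delta}$, so is the ratio of the two means, and hence so is the ratio of the two multipliers. The exponent therefore at most doubles at each update.

If $|\log f(x_i,\cdot)-\log f(x_i',\cdot)|\le\delta$, the initial beliefs of $x_i$ and $x_i'$ have a ratio within $e^{\pm2\delta}$. Equicontinuity now follows from the uniform continuity of $\log f$ and $u_i$. ∎

### Proof of Lemma 3

Use the payoffs $u_{i,k}$, and fix pure actions after stage $k$, where they are irrelevant.

Partition each $\Theta_i$ into finitely many nonempty cells. Each cell is the inverse image under $\tau_i$ of a Borel set, and lies inside or outside $D_i$. By Lemma 2 and (A), we can take these Borel sets so small that $U_{i,k}(\pi|h,\cdot)$ varies by at most $1/(2k)$ on a cell, for all $\pi$, all $|h|<k$ and all totally mixed profiles. Pick a representative type in each cell.

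To a cell outside $D_i$ assign a $k$-stage plan, used by all its types. To a cell inside $D_i$ assign a probability vector $(p_\ell)$ over the finitely many pure $k$-stage plans, implemented as follows. Fix a Borel function $\xi$ of $\tau_i$, with values in $[0,1)$, that is uniform on the cell. One exists because the law of $\tau_i$ is atomless there; on a null cell take $\xi=0$. A type uses plan $\ell$ when

$$p_1+\dots+p_{\ell-1}\le\xi<p_1+\dots+p_\ell.$$

The assignments form a compact convex subset of a Euclidean space, and each defines a profile $s$. When assignments converge, the profiles converge almost everywhere. By dominated convergence and (A), the payoffs $U_{i,k}$ generated by $\operatorname{tr}_k(s)$ are jointly continuous in the assignment and the player's own plan.

Map each assignment to the set of assignments that give each cell an optimal plan of its representative or, inside $D_i$, a probability vector over the representative's optimal pure plans. The values are nonempty and convex by Lemma 1, and the graph is closed by continuity. Kakutani's theorem gives a fixed point.

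At this fixed point, every type uses a plan that is optimal for its representative. Its regret is at most $1/k$ for $u_{i,k}$, and so at most $2\eta_k+1/k$ for $u_i$. ∎

### Proof of Proposition 1

**Step 1: Taking limits.** Take $s^k$ from Lemma 3. Let $\Pi_i^p$ be the compact set of pure plans. By Lemma 2, the Arzelà–Ascoli theorem and a diagonal argument, we may pass to a subsequence along which:

- every forecast generated by $\operatorname{tr}_k(s^k)$ converges uniformly in $x_i$;
- $s_i^k$ converges at each of the countably many atoms of the law of $\tau_i$;
- the image of $\lambda_i|_{D_i}$ under $(\tau_i,s_i^k)$ converges weakly to a finite measure $\gamma_i$ on $X_i\times\Pi_i^p$.

By (A), the perceived payoffs at each $h$ converge uniformly on $X_i\times\Pi_i$ to a continuous function $U_i^*$. Let $B_i$ be the compact set of pairs $(x_i,\pi_i)$ such that $\pi_i$ maximizes $U_i^*(\cdot|h,x_i)$ for every $h$.

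Regrets vanish uniformly, so every limit point of a sequence $(\tau_i(\theta^k_i),s_i^k(\theta^k_i))$ lies in $B_i$. By compactness,

$$\sup_{\theta_i}\operatorname{dist}\big((\tau_i(\theta_i),s_i^k(\theta_i)),B_i\big)\to0.\tag{3}$$

Thus $\gamma_i$ is concentrated on $B_i$. Moreover, the projection of the compact set $B_i\cap(X_i\times\Pi^p_i)$ contains $\tau_i(D_i)$. By the Kuratowski–Ryll-Nardzewski theorem, this set has a Borel selection over its projection.

**Step 2: The equilibrium strategies.** Outside $D_i$, put $\sigma_i=\lim s_i^k$. For a pure $t$-stage plan $\ell$, let $[\ell]$ be the set of pure plans extending it, which is open and closed in $\Pi^p_i$. We construct a pure $\sigma_i$ on $D_i$ such that, for all $t$, $\ell$ and $g\in\mathcal G_i$,

$$\int_{D_i\cap\{\sigma_i\in[\ell]\}}g(\tau_i)\,d\lambda_i=\int_{X_i\times[\ell]}g\,d\gamma_i=\lim_k\int_{D_i\cap\{s^k_i\in[\ell]\}}g(\tau_i)\,d\lambda_i.\tag{4}$$

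The second equality is weak convergence. The first is trivial if $D_i$ is null. Otherwise, disintegrate $\gamma_i$ into its marginal, which is the image of $\lambda_i|_{D_i}$ under $\tau_i$, and a kernel $\gamma_i(\cdot|x_i)$.

If $i$ has spare randomness, with uniform variable $\xi$, write this kernel as the law of $G(x_i,\xi)$ for a Borel map $G$. Put $\sigma_i=G(\tau_i,\xi)$. Then the image of $\lambda_i|_{D_i}$ under $(\tau_i,\sigma_i)$ is $\gamma_i$.

If $i$ has finite rank, $\Pi_i^p$ is finite, and we use the theorem of Dvoretzky, Wald and Wolfowitz (1951). It states that, given finitely many integrable functions $g$ and finitely many measurable weights $p_\ell\ge0$ summing to one on an atomless finite measure space, there is a partition $(E_\ell)$ with $\int_{E_\ell}g=\int p_\ell g$ for all $g$ and $\ell$. Apply it on $D_i$ with $p_\ell=\gamma_i(\ell|\tau_i)$, to a basis of the span of $\mathcal G_i$ and to the indicators of the sets $\{p_\ell=0\}$. Put $\sigma_i=\ell$ on $E_\ell$. The indicators ensure that $p_\ell>0$ almost everywhere on $E_\ell$.

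In both cases (4) holds and $(\tau_i,\sigma_i)\in B_i$ almost everywhere on $D_i$. On the exceptional null set use the selection from Step 1. Together with (3), this gives $(\tau_i,\sigma_i)\in B_i$ everywhere.

**Step 3: Splicing.** Fix $t$. Call a pure $t$-stage plan $\ell$ of player $j$ *rare* if $\gamma_j(X_j\times[\ell])=0$. Let $E_j^{k,t}$ be the set of types in $D_j$ whose plan under $s^k_j$ extends a rare plan. By (4), $\lambda_j(E^{k,t}_j)\to0$ as $k\to\infty$. Define

$$\hat s_j^{k,t}=\begin{cases}\sigma_j&\text{on }D_j\setminus E_j^{k,t},\\ s_j^k&\text{elsewhere.}\end{cases}$$

We claim that, at histories of length less than $t$, the forecasts generated by $\operatorname{tr}_k(s^k)$ and $\operatorname{tr}_k(\hat s^{k,t})$ differ by $o(1)$ as $k\to\infty$, uniformly in $x_i$.

Under either profile, give each type a *label*. Outside $D_j$ the label is its characteristic. Inside $D_j$ it is the first $t$ stages of its untrembled plan. For fixed $k$, a label determines the action probabilities in the first $t$ stages, and does so in the same way under both profiles. Let $m_j(\ell),\hat m_j(\ell)$ be the $\lambda_j$-masses of label $\ell$ under the two profiles. Let $\nu_j^\ell,\hat\nu_j^\ell$ be the conditional laws of $\tau_j$.

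An atom or a rare plan labels the same set of types under both profiles, up to a null set. For rare plans, this is because (4) gives them mass zero under $\sigma_j$. For these labels, therefore, $m_j=\hat m_j$ and $\nu_j^\ell=\hat\nu_j^\ell$ exactly. We discard those of mass zero.

Only finitely many other labels exist. Under $\hat s^{k,t}_j$, such a label belongs to the set $(D_j\cap\{\sigma_j\in[\ell]\})\setminus E_j^{k,t}$. By (4), its two masses have the same positive limit, and $\int g\,d(\nu_j^\ell-\hat\nu_j^\ell)\to0$ for each $g\in\mathcal G_j$. Since $\mathcal G_j$ is compact, we conclude that

$$\sup_\ell\Big|\frac{\hat m_j(\ell)}{m_j(\ell)}-1\Big|\to0,\qquad\sup_\ell\sup_{g\in\mathcal G_j}\Big|\int g\,d(\nu_j^\ell-\hat\nu_j^\ell)\Big|\to0.\tag{5}$$

Consider an observer $x_i$ and a label profile $(\ell_j)_{j\ne i}$, and write $\nu=\otimes_{j\ne i}\nu_j^{\ell_j}$. The initial probability of this profile is proportional to $\prod_{j\ne i}m_j(\ell_j)\int f\,d\nu$. The conditional expectation of $u_i(\omega,\cdot)$ given the profile is $\int fu_i\,d\nu/\int f\,d\nu$.

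Replace the factors of $\nu$ one at a time, using (5) and $\min f>0$. The ratio of the two initial probabilities tends to one, and the difference of the two conditional expectations tends to zero. Both limits are uniform in the labels, $x_i$ and $\omega$.

In the first $t$ stages, the multiplier in (1) depends on the opponents only through their labels. The conditional expectations given the labels are therefore unchanged by updating. Lemma 2, applied to the distributions of label profiles, shows that the posterior ratios also tend to one uniformly. Each forecast is a posterior average of action probabilities or of these conditional expectations. This proves the claim.

**Step 4: Consistency and optimality.** Choose an increasing sequence $k_t$ such that $\lambda_j(E_j^{k_t,t})\le2^{-t}$ for all $j$ and the differences in Step 3 are at most $1/t$. Write $\hat s^t=\hat s^{k_t,t}$. By the Borel–Cantelli lemma, the types lying in infinitely many $E_j^{k_t,t}$ form a null set. Redefine $\hat s_j^t=\sigma_j$ on that set, which changes no belief.

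The profiles $\sigma^t=\operatorname{tr}_{k_t}(\hat s^t)$ are totally mixed and have three properties:

(a) they converge to $\sigma$ at every type;

(b) their forecasts converge to the limits in Step 1;

(c) the distance from $(\tau_j,\sigma_j^t)$ to $B_j$ tends to zero uniformly over types, by (3) and Step 2.

By compactness, pass to a subsequence along which beliefs converge weakly at every history, for all $x_i$ in a countable dense set. By Lemma 2 they then converge for every $x_i$. Call the limit $\mu$.

By (a), $(\mu,\sigma)$ is $\chi$-consistent. Forecasts are integrals of continuous functions, so by (b) and (A) its perceived payoffs are $U_i^*$. Thus $B_i$ is precisely the set of pairs in which the plan is optimal for the characteristic. By (a) and (c), every type's plan is optimal and every belief is concentrated on $\prod_{j\neq i}B_j$. Hence $(\mu,\sigma)$ is a $\chi$-CSE. ∎

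### Proof of Proposition 2

In cases (i) and (ii) the prior is a product. Replacing each $\lambda_j$ by the corresponding marginal, we may assume $f\equiv1$ in these cases.

Append an independent uniform coordinate $\xi_j$ to each type. Carry out the preceding proof in the enlarged game, obtaining $\sigma$, $\hat s^t$ and $\sigma^t$. The profiles $s^k$ and the sets $D_j$ and $E_j^{k,t}$ depend only on characteristics, and so not on $\xi_j$. We now average out $\xi_j$.

For each $t$, define positive functions of $(\theta_j,\xi_j)$ by $w^t_j=1$ at the initial history and

$$w^t_j(ha)=w^t_j(h)\left[\chi+(1-\chi)\frac{\sigma_j^t(a_j|h)}{\iint w^t_j(h)\,\sigma_j^t(a_j|h)\,d\xi_j\,d\lambda_j}\right].\tag{6}$$

In each of the three cases, the belief of $x_i$ at $h$ is induced by a density proportional to $f\prod_{j\ne i}w^t_j(h)$. In case (i), (6) is the updating rule itself. The same is true in case (ii), since players with constant characteristics use type-independent plans, which cancel from the rule. For $\chi=0$ the assertion is Bayes' rule, and for $\chi=1$ beliefs never change.

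On the original type space define the totally mixed strategy

$$\tilde\sigma_j^t(a_j|h,\theta_j)=\frac{\int_0^1w_j^t(h)\,\sigma_j^t(a_j|h)\,d\xi_j}{\int_0^1w_j^t(h)\,d\xi_j}.$$

Its beliefs have the same product form. By induction on $h$, the weights that (6) assigns to $\tilde\sigma^t_j$ are $\int_0^1w_j^t(h)\,d\xi_j$. Fubini's theorem then shows that $\tilde\sigma^t$ and $\sigma^t$ have identical forecasts. This gives (b).

The strategy $\tilde\sigma_j^t$ is the tremble of the same weighted average $\tilde s_j^t$ of $\hat s_j^t$. At each $\theta_j$, this average either equals $s_j^{k_t}$ or is a history-by-history average of the optimal plans $\sigma_j(\theta_j,\xi_j)$. In the latter case it is optimal by Lemma 1. This gives (c).

It remains to obtain pointwise convergence, which is clear outside $D_j$. Fix $h$, and let $\ell$ range over pure $(|h|+1)$-stage plans. On $D_j$, the weight $w_j^t(h)$ is a positive number $w_j^t(h,\ell)$ determined by the truncated plan. For $\theta_j\in D_j$ and all large $t$,

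$$\tilde s_j^t(a_j|h,\theta_j)=\frac{\sum_\ell\alpha_\ell\,w_j^t(h,\ell)\,\mathbf 1\{\ell(h)=a_j\}}{\sum_\ell\alpha_\ell\,w_j^t(h,\ell)},$$

where $\alpha_\ell$ is the measure of $\{\xi_j:\sigma_j(\theta_j,\xi_j)\in[\ell]\}$.

Pass to a subsequence along which the vector $(w^t_j(h,\ell))_{\ell\in L}$, normalized to sum to one, converges for every $j$, $h$ and nonempty set $L$. These are countably many requirements. Taking $L=\{\ell:\alpha_\ell>0\}$ shows that the displayed ratio converges at every $\theta_j\in D_j$. Thus (a) holds with a measurable limit $\tilde\sigma$, and the last two paragraphs of Step 4 apply to $\tilde\sigma^t$. ∎

## Appendix B: Omitted Proofs of Section 4

### Proof of Proposition 4

Put $\kappa=\chi/(1-\chi)$, $c_1^*=4\kappa/5$ and $c_2^*=\kappa/5$. For $z\in[0,1]$ define

$$\beta(z)=\frac{c_1^*z(1-z)}{c_1^*+1-z},\qquad J(z)=\frac{c_1^*(c_2^*+1-z)}{2(c_1^*+1-z)}.$$

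Since $c_1^*\ne c_2^*$, the span of $1,z,J(z)$ contains $1/(c_1^*+1-z)$. Polynomial division then gives constants with $\beta(z)=\alpha_0+\alpha_1z+\alpha_2J(z)$. Also $0\le\beta(z)\le\min(z,1-z)$, and $\beta$ vanishes only at $0$ and $1$.

Let $\phi(s)=2s \bmod 1$. Let $\rho(s)=1$ for $s<1/2$ and $\rho(s)=-1$ otherwise. Steps 1–5 prove part 1.

**Step 1: An equation with no solution.** We show that no measurable $z:[0,1]\to[0,1]$ satisfies, almost everywhere,

$$z(s)=\Phi z(s):=\tfrac12+\rho(s)\big(z(\phi s)-\tfrac12\big)+\beta(z(\phi s)).\tag{7}$$

Suppose one does, and put $w=z-1/2$. For uniform $s$, the sign $\rho(s)$ has mean zero and is independent of the uniform variable $\phi s$. Subtracting $1/2$ from (7), squaring and integrating gives

$$\int w^2=\int w^2+\int\beta(z)^2.$$

So $\beta(z)=0$ almost everywhere. Hence $|w|=1/2$ and $w(s)=\rho(s)w(\phi s)$. Iterating,

$$w(s)=\rho(s)\cdots\rho(\phi^{k-1}s)\,\rho(\phi^ks)\,w(\phi^{k+1}s).$$

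On a dyadic interval of length $2^{-k}$, the first $k$ factors are constant and the product of the last two has mean zero. Thus $w$ integrates to zero on every dyadic interval, so $w=0$ almost everywhere. This contradicts $|w|=1/2$.

Note for later use that $\Phi z$ always takes values in $[0,1]$, by the bounds on $\beta$.

**Step 2: Types and moves.** Split player 1's Lebesgue part into six *blocks* of positive measure, named $C,M,M',O_{00},O_{01},O_{10}$. Add the rest of $\Theta_1$ to $O_{00}$. On each of $C,M,M'$ choose a uniform variable $s$ that generates its $\sigma$-algebra up to null sets. Player 1's characteristic is her block, together with $s$ where it is defined. Thus $X_1$ consists of three intervals and three points.

Partition $\Theta_2$ into cells $H^+_{e,m}$ and $H^-_{e,m}$ of positive measure, for $e\in\{1,2,3,4\}$ and $m\ge1$. Cells with $e\le3$ form *class 1*, and the others form *class 2*. Player 2's characteristic is his cell. Adding one limit point to each class makes $X_2$ compact.

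For block $K$ and class $r$ put $f=P_r(K)/\lambda_1(K)$, with $P_r$ as follows.

| | $C$ | $M$ | $M'$ | $O_{00}$ | $O_{01}$ | $O_{10}$ |
|---|---|---|---|---|---|---|
| $20P_1$ | 2 | 1 | 1 | 1 | 1 | 14 |
| $20P_2$ | 2 | 1 | 1 | 13 | 1 | 2 |

Class $r$ then has prior $P_r$ on $X_1$, with $s$ uniform on each interval. In blocks $C,M,M'$, player 1 has prior $\lambda_2$.

At stage 1 only player 1 moves, choosing In or Out. At stage 2 player 2 bets $b\in\{-1,1\}$. After In, player 1 simultaneously chooses Up or Down. Some of her choices are prescribed, and each violation costs her 2:

- at stage 1, Out for $O_{00}$ and $O_{01}$, and In for $O_{10}$;
- after In, Up for $C$ and $O_{01}$, and Down for $M'$, $O_{00}$ and $O_{10}$.

**Step 3: Bets.** For a bounded Borel function $W$ on $X_1$, define

$$\begin{aligned}\mathcal IW&=[W(O_{01})-W(O_{00})]/c_2^*,\\ \mathcal ZW(s)&=W(C,s)+W(M',s)-W(O_{10})-W(O_{01}),\\ \mathcal JW(s)&=W(M,s)-W(M',s),\end{aligned}$$

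and four linear *tests*

$$\begin{aligned}\mathcal L_1W(s)&=W(M,s)-W(M',s)-\tfrac12[W(O_{01})-W(O_{00})],\\ \mathcal L_2W(s)&=W(M,s)+W(C,s)-W(O_{00})-W(O_{10}),\\ \mathcal L_3W(s)&=W(M',s)+W(C,s)-W(O_{00})-W(O_{10}),\\ \mathcal L_4W(s)&=\mathcal ZW(s)-\tfrac12\mathcal IW-\rho(s)\big[\mathcal ZW(\phi s)-\tfrac12\mathcal IW\big]\\&\qquad-\alpha_0\mathcal IW-\alpha_1\mathcal ZW(\phi s)-\alpha_2\mathcal JW(\phi s).\end{aligned}$$

Each test has a class, an outcome and a block.

| Test $e$ | Class $r$ | Outcome | Block |
|---|---|---|---|
| 1 | 1 | (In, Up) | $M$ |
| 2 | 1 | Out | $M$ |
| 3 | 1 | Out | $M'$ |
| 4 | 2 | (In, Up) | $C$ |

There are continuous functions $\psi_{e,m}$ on $X_1$, bounded uniformly in $m$, such that for all $W$,

$$\int\psi_{e,m}W\,dP_r=\int_0^1s^{m-1}\mathcal L_eW(s)\,ds,\tag{8}$$

where $r$ is the class of test $e$. To see this, apply the identity

$$\int_0^1 g(s)W(K,\phi s)\,ds=\tfrac12\int_0^1\big[g(\tfrac s2)+g(\tfrac{s+1}2)\big]W(K,s)\,ds$$

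with $g(s)=s^{m-1}$ and $g(s)=\rho(s)s^{m-1}$. The coefficient of $W$ on each block $K$ is then a uniformly bounded polynomial. Dividing it by $P_r(K)$ gives $\psi_{e,m}$.

Suppose player 2 is in $H^\pm_{e,m}$ and the outcome of test $e$ occurs. He receives $\pm2^{-m}b\,\psi_{e,m}(x_1)$. If player 1 is in the block of test $e$, she pays the fine

$$\pm2^{-m}b\,\lambda_2(H^\mp_{e,m})\,s^{m-1}.$$

There are no other payments. The stakes vanish uniformly as $m\to\infty$. Setting them to zero at the two limit points makes payoffs continuous.

**Step 4: Incentives.** Suppose a $\chi$-CSE exists. Fines are at most 1 in absolute value, so all prescriptions are obeyed. Let $p$ be the probability of In, and $q$ the probability of Up after In. They are constant on each $O$-block. On $C,M,M'$ they are almost everywhere Borel functions of $s$, because $s$ generates the $\sigma$-algebra. Write $z$ for $p$ on $C$.

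Let $\bar p_r=\int p\,dP_r$, which lies in $(0,1)$, and put $c_r=\kappa\bar p_r$. By (1), the belief of class $r$ after In has $P_r$-density proportional to $c_r+p$. Let $\bar q_r$ be the mean of $q$ under this belief, and put $d_r=\kappa\bar q_r$. The perceived probability of Up is $(1-\chi)(d_r+q)$. Define

$$W_r=(c_r+p)(d_r+q)\quad(r=1,2),\qquad W_0=\kappa(1-\bar p_1)+1-p.$$

After In, class $r$ values a payment $\psi$ contingent on Up at a positive multiple of $\int\psi W_r\,dP_r$. After Out, class 1 values $\psi$ at a positive multiple of $\int\psi W_0\,dP_1$. Define the residuals

$$R_1=\mathcal L_1W_1,\quad R_2=\mathcal L_2W_0,\quad R_3=\mathcal L_3W_0,\quad R_4=\mathcal L_4W_2,$$

and their moments $\delta_{e,m}=\int s^{m-1}R_e\,ds$. By (8), when $\delta_{e,m}\ne0$ the types in $H^\pm_{e,m}$ bet $\pm\operatorname{sign}\delta_{e,m}$ at the history relevant to test $e$.

At that history, let $b^\pm_{e,m}$ be the mean bet in $H^\pm_{e,m}$ and $\bar b$ the mean bet under $\lambda_2$. Player 1 perceives the mean bet in this cell as $\chi\bar b+(1-\chi)b^\pm_{e,m}$. The terms in $\bar b$ cancel between paired cells. In the block of test $e$, her perceived fine from its outcome is therefore

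$$G_e(s)=\sum_mg_{e,m}s^{m-1},\qquad g_{e,m}=2^{-m}(1-\chi)\lambda_2(H^+_{e,m})\lambda_2(H^-_{e,m})(b^+_{e,m}-b^-_{e,m}).$$

It follows that

$$\sum_m|g_{e,m}|<\infty,\qquad g_{e,m}\delta_{e,m}>0\text{ whenever }\delta_{e,m}\ne0.\tag{9}$$

Now $\int G_eR_e=\sum_mg_{e,m}\delta_{e,m}$, and a bounded function whose moments all vanish is zero almost everywhere. Hence

$$G_eR_e\le0\text{ a.e.}\quad\Longrightarrow\quad R_e=0\text{ a.e.}\tag{10}$$

**Step 5: All residuals vanish.** Equalities between functions below hold almost everywhere.

*Test 1.* Block $O_{10}$ plays In and Down. Class 1 gives it prior probability $0.7$, and at least that much after In. So $\bar p_1\ge0.7$ and $\bar q_1\le0.3$, which gives $d_1<c_1/2$. Expanding,

$$R_1=(c_1+p_M)(q_M-q^*),\qquad q^*=\frac{c_1/2+d_1(p_{M'}-p_M)}{c_1+p_M}\in(0,1).$$

Optimality gives $q_M=0$ where $G_1>0$ and $q_M=1$ where $G_1<0$. Thus $G_1R_1\le0$, and (10) gives $q_M=q^*$. Since this is strictly between 0 and 1, we have $G_1=0$.

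*Tests 2 and 3.* In is now worth zero to both $M$ and $M'$, while Out is worth $-G_2$ and $-G_3$ respectively. We have $R_2=(1-p_M)-z$. The probability $1-p_M$ of Out is 0 where $G_2>0$ and 1 where $G_2<0$, so $G_2R_2\le0$. The same argument applies to $M'$. By (10),

$$p_M=p_{M'}=1-z.$$

The table of priors now gives $\bar p_1=4/5$ and $\bar p_2=1/5$. Hence $c_r=c_r^*$ and $q_M=c_1^*/[2(c_1^*+1-z)]$.

*Test 4.* Substituting these values gives

$$\mathcal IW_2=1,\qquad\mathcal JW_2=(c_2+1-z)q_M=J(z),$$

$$\mathcal ZW_2=(c_2+z)(d_2+1)+(c_2+1-z)d_2-(c_2+1)d_2-c_2(d_2+1)=z.$$

Therefore $R_4=z-\Phi z$. For block $C$, In is worth $-G_4$ and Out is worth zero. So $z=0$ where $G_4>0$ and $z=1$ where $G_4<0$. Since $\Phi z\in[0,1]$, we have $G_4R_4\le0$. By (10), $z=\Phi z$, contradicting Step 1. This proves part 1.

**Step 6: Proof of part 2.** Split $\Theta_2$ into two classes of positive measure, and let the class be the characteristic. Keep $f$ and player 1's moves and prescriptions. Player 2 now makes no choice before stage 3.

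Enumerate the pairs $(e,m)$ by $k=1,2,\dots$. At stage $k+2$, player 2 alone moves, choosing $b_k\in\{-1,0,1\}$. If he is in the class of test $e$ and its outcome has occurred, he receives $2^{-k}b_k\psi_{e,m}(x_1)$. Otherwise he receives $-2^{-k}|b_k|$. If player 1 is in the block of test $e$ and its outcome has occurred, she pays $2^{-k}b_ks^{m-1}$. Total payoffs are continuous, and total fines are at most 1 in absolute value.

Both Out and (In, Up) have positive perceived probability. For the latter, note that block $C$ plays Up and $\chi>0$. Player 2's beliefs there are given by the weights in Step 4, and do not change afterward. So if $\delta_{e,m}\ne0$, then at every stage-$(k+2)$ history following the outcome of test $e$, the class of that test bets $\operatorname{sign}\delta_{e,m}$ and the other class bets zero.

Consider player 1 in the block of test $e$. At any history $h$ to which she assigns positive probability, (1) makes her belief absolutely continuous with respect to her initial belief, and at least $\chi^{|h|}$ times it. By (2), her perceived expectation of $b_k$ therefore has the strict sign of $\delta_{e,m}$. This expectation does not depend on $s$, because her initial belief does not. Her perceived fine is thus again a power series satisfying (9), and Step 5 applies unchanged.

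**Step 7: Proof of part 3.** Return to the two-stage game, with $P_2=P_1$ and $c_2^*=2\kappa/5$. Define $J$, the constants $\alpha_0,\alpha_1,\alpha_2$, the tests and the $\psi_{e,m}$ with these values. Player 3 has an independent uniform type $\theta_3\in\{0,1\}$, so all types are independent. At stage 1 he announces 0 or 1, and he strictly prefers to tell the truth.

All payments from bets are void unless he announces 1. In addition, player 2's payment for test 4 is multiplied by $\mathbf 1\{\theta_3=1\}$. Let $q$ refer to the history with In and announcement 1.

At that history, (1) gives player 2 a density over $(x_1,\theta_3)$ proportional to

$$c_1/2+p\,\mathbf 1\{\theta_3=1\}.$$

Summing over $\theta_3$ gives $c_1+p$, and the same calculation after Out gives $W_0$. Tests 1–3 are therefore unchanged. Restricting to $\theta_3=1$ shows that test 4 uses $W_2=(c_2+p)(d_2+q)$, with $c_2=c_1/2$ and $d_2=d_1$.

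Player 1 assigns probability $1/2$ to announcement 1, and it does not change her belief about player 2. Her expected fines at stage 1 are merely halved, so all the sign conditions remain valid. Step 5 gives $c_1=c_1^*$, hence $c_2=c_2^*$, and then the impossible equation (7). ∎
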